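# Error bounds at every order for the Handelman hierarchy on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Handelman's linear programming bound of order $r$ for the minimum of a polynomial of degree $m\ge2$ on $[0,1]^n$. De Klerk and Laurent estimated its error for $r\ge mn$, in terms of the coefficients of the polynomial. We estimate it for every $r\ge m$, relative to the range of the polynomial. For fixed $m$ and $r\le n$, the worst-case relative error is $O((n/r)^{(m-1)/2})$, which is tight up to a factor $(\log(en/r))^{(m-1)/2}$. For quadratic polynomials and $n^{\epsilon}\le r\le n$, with $\epsilon>0$ fixed, its exact order is $\sqrt{n/(r\log(en/r))}$. For $r\ge3m^2n$ its order is $m^2n/r$, with absolute constants. The upper bound in this last regime answers a question of de Klerk and Laurent.

**Key words.** Positivstellensatz, Handelman hierarchy, Sherali–Adams hierarchy, bound constrained optimization of polynomials, Bernstein coefficients

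**AMS subject classifications.** 90C26, 90C05, 90C60

## 1. Introduction

We consider the problem of computing

$$p_{\min}:=\min\{p(x)\mid x\in Q\},\qquad Q=[0,1]^n,\tag{1.1}$$

for a polynomial $p$. Already in degree two it contains the maximum cut and stable set problems. One therefore turns to hierarchies of lower bounds, whose $r$th member searches for a positivity certificate of degree $r$.

De Klerk and Laurent [6] gave explicit error bounds for such hierarchies, by constructing certificates of Handelman type. Their bounds apply only at orders $r\ge n\deg p$, where the linear program has exponential size, and they involve a coefficient norm that may far exceed the variation of $p$ on $Q$. We remove both restrictions, and determine the worst-case error for each fixed degree up to a logarithmic factor.

The rest of this section defines the relaxations, reviews earlier work, states the main theorem and collects some tools. Section 2 treats quadratic polynomials, for which we obtain a sharper result. Section 3 treats arbitrary degree, and Section 4 contains the lower bounds.

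**Some notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb R[x]_m$ for the polynomials of degree at most $m$. The maximum of $p=\sum_kp_kx^k$ on $Q$ is $p_{\max}$, and

$$R(p):=p_{\max}-p_{\min},\qquad L(p):=\max_k|p_k|\frac{k!}{|k|!},\qquad \|p\|:=\max_Q|p|.$$

For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\langle A,X\rangle=\operatorname{tr}(A^TX)$. Logarithms are natural.

### 1.1. Positivity certificates and relaxations

Let $H_r$ be the convex cone generated by the products of at most $r$ factors $x_i$ or $1-x_i$, repetitions and the empty product being allowed. By Handelman's theorem [10], every polynomial that is positive on $Q$ lies in some $H_r$. The corresponding linear programming bound is

$$p^{(r)}_{\rm han}:=\sup\{t\mid p-t\in H_r\}.$$

Allowing sums of squares as multipliers, still in total degree $r$, gives the semidefinite bound $p^{(r)}_{\rm sch}$ associated with Schmüdgen's theorem [20].

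For $d\ge\deg p$, let $p^{(d)}_{\rm Ber}$ be the smallest coefficient of $p$ in the Bernstein basis $\prod_i\binom d{k_i}x_i^{k_i}(1-x_i)^{d-k_i}$, $k\in\{0,\dots,d\}^n$. These polynomials lie in $H_{dn}$ and sum to one, so

$$p^{(d)}_{\rm Ber}\le p^{(dn)}_{\rm han}\le p^{(dn)}_{\rm sch}\le p_{\min}.\tag{1.2}$$

For $r\ge m$, the worst-case relative error is

$$\varepsilon_m(n,r):=\sup\Big\{\frac{p_{\min}-p^{(r)}_{\rm han}}{R(p)}\ \Big|\ p\in\mathbb R[x_1,\dots,x_n]_m\text{ nonconstant}\Big\}.$$

At low orders this number may exceed one, and it is then best read as an approximation ratio. Indeed, the relaxations for $p$ and $-p$ together determine $R(p)$ within a factor $1+2\varepsilon_m(n,r)$.

### 1.2. Error analysis

Our starting point is the following result.

**Theorem 1.1** (de Klerk and Laurent [6, Theorems 1.4 and 3.4]). *Let $p$ have degree $m$.*

(i) *For $d\ge m$, the gap between $p_{\min}$ and each bound in (1.2) is at most $\binom{m+1}3n^mL(p)/d$.*

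(ii) *If $p$ is positive on $Q$, then $p\in H_{dn}$ for $d=\lceil\binom{m+1}3n^mL(p)/p_{\min}\rceil$.*

In [6, Section 4] they ask whether the Bernstein and Handelman bounds also satisfy an estimate of the form $c_mR(p)/d$.

Later work has concentrated on the semidefinite bound. For fixed $n$, Laurent and Slot [15] proved that its error is $O(r^{-2})$, and the optimal rate $O(r^{-4})$ has been announced in [3]. At low orders, Hsieh, Kothari, Pesenti and Trevisan [12] obtain the ratio $O(\sqrt{n/r})$ for homogeneous cubic optimization by sums of squares. We do not improve these results, which concern cones larger than $H_r$.

For $H_r$ itself, we know of no improvement of Theorem 1.1 for general polynomials. Ratios of order $n/r$ are known for multilinear quadratic problems: see Park and Hong [17] and Hopkins, Schramm and Trevisan [11, Observation 1.5]. In [11] this ratio is shown to be tight when the error is compared with the optimal value instead of the range. For multilinear $p$ the Handelman bound coincides with the Sherali–Adams bound, which has been analyzed on dense instances [23] and on random and semirandom ones [14, 16]. Lower bounds for similar linear programs on the sphere appear in [9].

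Our main result is the following.

**Theorem 1.2.** *Let $n\ge1$, $r\ge m\ge2$ and $p\in\mathbb R[x]_m$.*

(i) *We have*
$$\varepsilon_m(n,r)\le(24m)^{m^2}\max\{1,n/r\}^{(m-1)/2}.$$

(ii) *For every integer $d>m^2$,*
$$p_{\min}-p^{(dn)}_{\rm han}\le p_{\min}-p^{(d)}_{\rm Ber}\le\frac{m^2}{2(d-m^2)}R(p).$$
*In particular, $\varepsilon_m(n,r)\le m^2n/r$ when $r\ge3m^2n$.*

(iii) *If $p$ is positive on $Q$, then $p\in H_{dn}$ for $d=\lceil\frac{m^2}2(1+p_{\max}/p_{\min})\rceil$.*

(iv) *There is an absolute constant $c>0$ with $\varepsilon_m(n,r)\ge c\min\{1,m^2n/r\}$. If $r\le n$, then moreover*
$$\varepsilon_m(n,r)\ge c_m\Big(\frac n{r\ell}\Big)^{(m-1)/2},\qquad \ell:=\min\{r,\log(en/r)\},$$
*where $c_m>0$ depends only on $m$.*

Thus the exponent in (i) is optimal for every $m$. Splitting the variables into groups of size about $r/m$, the obvious approach for $m$-linear forms, gives only the exponent $m-1$. Theorem 2.1 below shows that for $m=2$ the logarithm in (iv) is really present.

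Part (ii) answers the question from [6]. For $n\ge2$ we have $R(p)\le L(p)(n+\dots+n^m)\le2n^mL(p)$. So for $d\ge2m^2$ it also recovers Theorem 1.1(i) up to an absolute constant, with $m^2$ in place of $m^3$. Table 1.1 summarizes the comparison.

| | Theorem 1.1 | This paper | Optimal in the worst case |
|---|---|---|---|
| error, $m=2$, $n^\epsilon\le r\le n$ | none | $\sqrt{n/(r\log(en/r))}\,R(p)$ | yes |
| error, $m$ fixed, $m\le r\le n$ | none | $(n/r)^{(m-1)/2}R(p)$ | up to $\ell^{(m-1)/2}$ |
| error, $r=dn$, $d\ge3m^2$ | $m^3n^mL(p)/d$ | $m^2R(p)/d$ | yes |
| degree bound | $m^3n^{m+1}L(p)/p_{\min}$ | $m^2n\,p_{\max}/p_{\min}$ | |

*Table 1.1. Orders of magnitude for Handelman certificates.*

### 1.3. Positive functionals on the hypercube

The quantities in Theorem 1.2 are unaffected by the change of variables $x\mapsto2x-1$. **From now on $Q=[-1,1]^n$**, and $H_r$ is generated by the products $\prod_{a=1}^t(1+\sigma_ax_{i_a})$ with $t\le r$ and $\sigma_a=\pm1$.

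An *$r$-functional* is a linear map $\Lambda:\mathbb R[x]_r\to\mathbb R$ with $\Lambda(1)=1$ that is nonnegative on $H_r$.

**Lemma 1.3.** *Let $\Lambda$ and $\Lambda'$ be $r$-functionals, and let $t\le r$.*

(i) *For any indices $i_1,\dots,i_t$, not necessarily distinct, there is a random vector $\xi\in\{\pm1\}^t$ with*
$$\mathbb E\prod_{a\in B}\xi_a=\Lambda\Big(\prod_{a\in B}x_{i_a}\Big)\quad\text{for all }B\subseteq[t].$$
*In particular $|\Lambda(x^k)|\le1$ for $|k|\le r$.*

(ii) *If $w\in H_t$ and $\Lambda(w)>0$, then $\Lambda_w(f):=\Lambda(wf)/\Lambda(w)$ is an $(r-t)$-functional.*

(iii) *Replacing each of a set of new variables by some $x_i$ or by $1$, and then applying $\Lambda$, defines an $r$-functional in the new variables.*

(iv) *The rule $(\Lambda\odot\Lambda')(x^k):=\Lambda(x^k)\Lambda'(x^k)$ defines an $r$-functional.*

**Proof.** For (i), set $\Pr(\xi=\sigma)=2^{-t}\Lambda(\prod_a(1+\sigma_ax_{i_a}))$ and expand. Parts (ii) and (iii) follow from the definition. For (iv), take independent vectors $\xi,\xi'$ as in (i) for $\Lambda,\Lambda'$. Then $\Lambda\odot\Lambda'$ maps $\prod_a(1+\sigma_ax_{i_a})$ to $\mathbb E\prod_a(1+\sigma_a\xi_a\xi'_a)\ge0$. $\square$

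Point evaluations are $r$-functionals, so by (i) the $r$-functionals form a nonempty polytope. Linear programming duality then gives

$$p^{(r)}_{\rm han}=\min\{\Lambda(p)\mid\Lambda\text{ is an }r\text{-functional}\}\qquad(\deg p\le r).\tag{1.3}$$

We also use two classical estimates in the supremum norm. Markov's inequality says that $\|f'\|\le k^2\|f\|$ for a polynomial of degree at most $k$ on $[-1,1]$. Bernstein's inequality says that $\|f'\|\le k\|f\|$ for a trigonometric polynomial of degree at most $k$.

## 2. Results for quadratic polynomials

**Theorem 2.1.** *There is an absolute constant $C$ such that, for $2\le r\le n$,*
$$\varepsilon_2(n,r)\le C\sqrt{\frac n{r\min\{\log r,\ \log(en/r)\}}}.$$
*Together with Theorem 1.2(iv), this shows that $\varepsilon_2(n,r)=\Theta\big(\sqrt{n/(r\log(en/r))}\big)$ when also $r\ge n^\epsilon$, with constants depending only on $\epsilon>0$.*

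We need only one property of the second moments. It follows from a standard sampling argument, of the kind used in [14, 16].

**Lemma 2.2.** *If $\Lambda$ is an $r$-functional with $r\ge2$, then $X:=\Lambda(xx^T)$ satisfies*
$$X_{ii}\le1\ \text{ for all }i,\qquad v^TXv\ge-\|v\|_1^2/s\ \text{ for all }v,\tag{2.1}$$
*with $s=r-1$.*

**Proof.** Assume $\|v\|_1=1$. Draw $i_1,\dots,i_r$ independently with probabilities $|v_i|$, and then draw $\xi$ as in Lemma 1.3(i). This gives
$$0\le\mathbb E\Big(\sum_a\operatorname{sign}(v_{i_a})\xi_a\Big)^2=r+r(r-1)v^TXv.\qquad\square$$

**Proposition 2.3.** *Let $X$ be a symmetric $N\times N$ matrix satisfying (2.1), where $1\le s\le N$.*

(i) *We have $\|X\|_*\le3N\sqrt{N/s}$.*

(ii) *If $h\ge1$ is an integer with $256^h\le\min\{s,N/s\}$, then $\|X\|_*\le63N\sqrt{N/(sh)}$.*

**Proof.** Let $U$ be a symmetric orthogonal matrix with $\langle U,X\rangle=\|X\|_*$.

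(i) The vectors $e_i-\sqrt{s/N}\,Ue_i$ have $\ell_1$-norm at most $2\sqrt s$. Summing (2.1) over them gives $(1+s/N)\operatorname{tr}X-2\sqrt{s/N}\,\|X\|_*\ge-4N$, and $\operatorname{tr}X\le N$.

(ii) We test (2.1) on a random vector built from a sparse vector $u$ and a nonlinear version $\phi$ of $Uu$.

*Choice of scale.* For each of the $h$ values $k\in\{4^{3h+1},\dots,4^{4h}\}$, put $t=\sqrt{hN/k}$. Note that $h^5e^{2h}\le64^h\le k\le s$ and $t\ge1$. Write $U=U'+U''$, where $U''$ keeps the entries with $|U_{ij}|>1/t$.

Consecutive values of $t$ differ by a factor two, so $\sum_{t>1/|a|}|a|/t\le2a^2$ for any real $a\neq0$. Sum this over the entries of $U$, and use $\|U\|_F^2=N$. It follows that we can fix $k$ so that
$$\sum_{i,j}|U''_{ij}|\le2Nt/h.\tag{2.2}$$
Since $|U''_{ij}|\le tU_{ij}^2$, every row and column of $U''$ has $\ell_1$-norm at most $t$. Hence $\|U''\|_{\rm op}\le t$ and $\|U'\|_{\rm op}\le2t$.

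The columns of $U'$ have Euclidean norm at most one. So $\rho:=U'^TU'$ satisfies $|\rho_{jl}|\le1$ and $\sum_l|\rho_{jl}|\le2t\sqrt N$, and therefore
$$e^h\sum_{j,l}|\rho_{jl}|\le2N^2e^h\sqrt{h/k}\le2N^2/h^2.\tag{2.3}$$

*The test vectors.* For $a\in[k]$, draw $i_a\in[N]$ and $\sigma_a\in\{\pm1\}$ uniformly and independently. Put $z_{aj}=t\sigma_aU_{i_aj}$, and define $z'_{aj}$, $z''_{aj}$ in the same way from $U'$, $U''$. Thus $|z'_{aj}|\le1$. Set
$$u=\sum_a\sigma_ae_{i_a},\qquad \phi_j=\int_0^1\sum_az_{aj}\prod_{b\ne a}(1+\tau z'_{bj})\,d\tau .$$
Then $\|u\|_1\le k$ and $\mathbb Euu^T=(k/N)I$. We claim that
$$\mathbb Eu\phi^T=\frac{kt}NU,\qquad\|\mathbb E\phi\phi^T\|_{\rm op}\le e^h,\qquad\mathbb E\|\phi\|_1^2\le30N^2.\tag{2.4}$$

Expanding the products gives
$$\phi_j=\sum_{\emptyset\ne B\subseteq[k]}\frac1{|B|}\sum_{a\in B}z_{aj}\prod_{b\in B\setminus\{a\}}z'_{bj}.$$
The term indexed by $B$ depends on the signs only through the factor $\prod_{b\in B}\sigma_b$. So only singletons correlate with $u$, which gives the first claim, and distinct terms are orthogonal. As $U$ is orthogonal, $\mathbb Ez_{aj}z_{al}=(h/k)\delta_{jl}$. Hence, for a unit vector $y$ and $a\in B$,
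$$\mathbb E\Big(\sum_jy_jz_{aj}\prod_{b\in B\setminus\{a\}}z'_{bj}\Big)^2=(h/k)^{|B|}\sum_jy_j^2\rho_{jj}^{|B|-1}\le(h/k)^{|B|}.$$
By convexity, $\mathbb E(y^T\phi)^2\le(1+h/k)^k\le e^h$. This is the second claim.

For the third, split $z_{aj}=z'_{aj}+z''_{aj}$ in the definition of $\phi_j$. The first part integrates to $\prod_b(1+z'_{bj})-1$. Thus $\|\phi\|_1\le N+\Pi+\int_0^1\Psi_\tau\,d\tau$, where
$$\Pi=\sum_j\prod_b(1+z'_{bj}),\qquad\Psi_\tau=\sum_{a,j}|z''_{aj}|\prod_{b\ne a}(1+\tau z'_{bj}).$$
For $B\subseteq[k]$ and $0\le\tau\le1$,
$$\mathbb E\prod_{b\in B}(1+\tau z'_{bj})(1+\tau z'_{bl})=\Big(1+\frac{\tau^2h\rho_{jl}}k\Big)^{|B|}\le\min\{e^h,\ 1+e^h|\rho_{jl}|\}.$$
With (2.3) this gives $\mathbb E\Pi^2\le3N^2$.

Next put $\alpha_j=k\,\mathbb E|z''_{1j}|$. Then $\alpha_j\le h$, and $\sum_j\alpha_j\le2N$ by (2.2). Expand $\mathbb E\Psi_\tau^2$ as a sum over pairs $(a,j)$, $(a',l)$. Since $\sum_j|z''_{aj}|\le t^2$, the terms with $a=a'$ contribute at most $kt^4e^h\le N^2$. When $a\ne a'$, averaging over $\sigma_a$ and $\sigma_{a'}$ removes the factors $1+\tau z'_{al}$ and $1+\tau z'_{a'j}$. These terms therefore contribute at most
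$$\sum_{j,l}\alpha_j\alpha_l(1+e^h|\rho_{jl}|)\le4N^2+2N^2.$$
Minkowski's inequality gives $\mathbb E\|\phi\|_1^2\le(1+\sqrt3+\sqrt7)^2N^2\le30N^2$, which proves (2.4).

*Conclusion.* Apply (2.1) to $u-\lambda\phi$ with $\lambda=\sqrt{ks}/N$, and take expectations. By (2.4),
$$\Big(\frac{2\lambda kt}N-\lambda^2e^h\Big)\|X\|_*\le k+\frac{2k^2+60\lambda^2N^2}s\le63k.$$
Here $\lambda kt/N=(k/N)\sqrt{sh/N}$. This is at least $\lambda^2e^h$, because $e^{2h}\le N/s$. The bound follows. $\square$

**Proof of Theorem 2.1.** Let $p=x^TAx+b^Tx+p(0)$ with $A$ symmetric, and put $R=R(p)$. Comparing $p(x)$ with $p(-x)$ gives $\|b\|_1\le R/2$. The even part $p_{\rm e}$ of $p$ maps $Q$ into $[p_{\min},p_{\max}]$. Hence, for $x,y\in Q$,
$$|x^TAy|=\big|p_{\rm e}\big(\tfrac{x+y}2\big)-p_{\rm e}\big(\tfrac{x-y}2\big)\big|\le R.$$
By the factorization form of Grothendieck's theorem [18, Section 2], whose constant is less than two, there are probability vectors $\mu,\nu$ with
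$$|x^TAy|\le2R\Big(\sum_i\mu_ix_i^2\Big)^{1/2}\Big(\sum_i\nu_iy_i^2\Big)^{1/2}\qquad(x,y\in\mathbb R^n).$$
Put $n_i=1+\lfloor n(\mu_i+\nu_i)\rfloor$, $D=\operatorname{diag}(n_i)$ and $N=\sum_in_i$. Then $2n\le N\le3n$ and $\|D^{-1/2}AD^{-1/2}\|_{\rm op}\le2R/n$.

Let $\Lambda$ be an $r$-functional and $X=\Lambda(xx^T)$. Form the $N\times N$ matrix $\tilde X$ by repeating the $i$th row and column of $X$ exactly $n_i$ times. It has the same nonzero eigenvalues as $D^{1/2}XD^{1/2}$. Therefore
$$\Lambda(p)\ge p(0)-\|b\|_1-|\langle A,X\rangle|\ge p_{\min}-\frac R2-\frac{2R}n\|\tilde X\|_*.$$

By Lemmas 1.3(iii) and 2.2, $\tilde X$ satisfies (2.1) with $s=r-1$. Apply Proposition 2.3(ii) with the largest admissible $h$, or part (i) if there is none. In both cases
$$\|\tilde X\|_*=O\Big(n\sqrt{n/(r\min\{\log r,\log(en/r)\})}\Big).$$
The term $R/2$ can be absorbed since $\log(en/r)\le n/r$, and (1.3) completes the proof. $\square$

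## 3. Results for polynomials of higher degree

We first prove Theorem 1.2(i) for multilinear forms, and then in general. The case of large orders needs a separate argument, given last.

### 3.1. The multilinear case

Consider $m$ blocks of $n$ variables $x_{a,i}$, where $a\in[m]$ and $i\in[n]$, and forms
$$F=\sum_{i\in[n]^m}F_i\,x_{1,i_1}\cdots x_{m,i_m}.$$
With $n$ fixed and $r\ge m$, let $G_m(r)$ be the least constant such that $|\Lambda(F)|\le G_m(r)\|F\|$ for all such forms and all $r$-functionals. Clearly $G_1(r)=1$.

Let $m\ge2$ and $q=m-1$, and put $\nu_k=(\sum_{i:\,i_m=k}F_i^2)^{1/2}$. We use the mixed-norm inequality of Littlewood and Bohnenblust–Hille [4], with Szarek's constant in Khintchine's inequality [21]:
$$\sum_{k=1}^n\nu_k\le2^{q/2}\|F\|.\tag{3.1}$$
By Cauchy–Schwarz it gives $G_m(r)\le(2n)^{q/2}$. Our task is to replace $n$ by $n/r$.

Conditioning on random variables is a familiar way to decrease correlations [2, 19], and noisy observations are used for this purpose in [7]. The usual information-theoretic estimates gain a factor $\sqrt r$. To gain $r^{q/2}$, we follow the effect of $q$ simultaneous weak observations on the last block.

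Fix $F$ and $0<\eta\le1/(4m)$. A product $w$ of $t\le r$ factors $1\pm\eta x_{a,i}$ satisfies $w-(1-\eta)^t\in H_t$, so $\Lambda_w$ is well defined for every $r$-functional $\Lambda$. Set $w(i,\sigma)=\prod_{a=1}^q(1+\eta\sigma_ax_{a,i_a})$ and
$$K(\Lambda):=(2\eta)^{-q}\sum_{i\in[n]^m}F_i\sum_{\sigma\in\{\pm1\}^q}\sigma_1\cdots\sigma_q\,\Lambda_{w(i,\sigma)}(x_{m,i_m}).$$
The next two lemmas show that conditioning makes $K$ small on average, and that $K(\Lambda)$ is a good substitute for $\Lambda(F)$.

**Lemma 3.1.** *Let $\Lambda$ be an $r$-functional and $s\ge1$ an integer with $qs+1\le r$. There is a random $(r-q(s-1))$-functional $\Lambda'$ such that*
$$\mathbb E\Lambda'(F)=\Lambda(F),\qquad|\mathbb EK(\Lambda')|\le\Big(\frac{4n}{\eta^2s}\Big)^{q/2}\|F\|.$$

**Proof.** For $(a,t)\in[q]\times[s]$, make the following choices in order.

1. Draw indices $i_{at}\in[n]$ uniformly and independently.
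2. Draw signs $\xi_{at}$ for the variables $x_{a,i_{at}}$, as in Lemma 1.3(i).
3. Draw signs $\sigma_{at}$ independently, with $\Pr(\sigma_{at}=\pm1)=(1\pm\eta\xi_{at})/2$.

The joint law is invariant under permuting $t$ separately for each $a$. Let $w=\prod_{a,t}(1+\eta\sigma_{at}x_{a,i_{at}})$, let $w'$ be the part of this product with $t<s$, and put $\Lambda'=\Lambda_{w'}$.

Given all the indices, the signs $(\sigma_{at})_{t<s}$ take a prescribed value with probability $2^{-q(s-1)}\Lambda(w')$. The polynomials $2^{-q(s-1)}w'$ sum to one over these values, so $\mathbb E\Lambda'(F)=\Lambda(F)$. The same formula shows that $(i_{1s},\dots,i_{qs})$ is independent of $w'$.

Define
$$\zeta_{at}=\frac{\sigma_{at}}{1+\eta\sigma_{at}\xi_{at}},\qquad W_k=\Lambda_w(x_{m,k}),\qquad Y_k=\sum_{t\in[s]^q}F_{(i_{1t_1},\dots,i_{qt_q},k)}\prod_{a=1}^q\zeta_{at_a}.$$
Given the indices and $\xi$, the $\zeta_{at}$ are independent, with mean zero and variance $(1-\eta^2)^{-1}\le2$. So the terms of $Y_k$ are orthogonal, and $\mathbb EY_k^2\le(2s/n)^q\nu_k^2$. As $|W_k|\le1$, inequality (3.1) gives
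$$\Big|\mathbb E\sum_kY_kW_k\Big|\le(4s/n)^{q/2}\|F\|.\tag{3.2}$$

We now compute the left side exactly. By symmetry, each of the $s^q$ terms of $Y_k$ contributes as much as the term with $t=(s,\dots,s)$. Condition on everything except $\sigma=(\sigma_{1s},\dots,\sigma_{qs})$. The denominators of the $\zeta_{as}$ cancel against the law of $\sigma$, so for any function $f$,
$$\mathbb E\big[\zeta_{1s}\cdots\zeta_{qs}f(\sigma)\big]=2^{-q}\sum_\sigma\sigma_1\cdots\sigma_qf(\sigma).$$
Apply this to $W_k=(\Lambda')_{w(i,\sigma)}(x_{m,k})$, where $i=(i_{1s},\dots,i_{qs},k)$. Then average over the indices $i_{as}$, which are uniform and independent of $\Lambda'$. We obtain
$$\mathbb E\sum_kY_kW_k=(\eta s/n)^q\,\mathbb EK(\Lambda').$$
Comparing with (3.2) proves the lemma. $\square$

**Lemma 3.2.** *Let $\Lambda$ be an $r$-functional with $r\ge m$. Let $G^*(r)$ be the maximum of $\prod_lG_{m_l}(r)$ over all ways of writing $m$ as a sum of at least two positive integers $m_l$. Then*
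$$|K(\Lambda)-\Lambda(F)|\le\big(2(4m)^qG^*(r)+2\eta^2(4m)^{m+1}G_m(r)\big)\|F\|.$$

**Proof.** For $B\subseteq[m]$, write $x_{B,i}=\prod_{a\in B}x_{a,i_a}$. We have
$$\Lambda(w(i,\sigma))=1+\sum_{\emptyset\ne B\subseteq[q]}\eta^{|B|}\Big(\prod_{a\in B}\sigma_a\Big)\Lambda(x_{B,i}),$$
and the sum has modulus at most $(1+\eta)^q-1\le1/3$. Expand $1/\Lambda(w(i,\sigma))$ in a geometric series, multiply by $\Lambda(w(i,\sigma)x_{m,i_m})$, and sum over $\sigma$ as in the definition of $K$. This gives
$$K(\Lambda)=\sum_{(B_0,\dots,B_j)}(-1)^j\eta^{b-q}\sum_iF_i\prod_{l=0}^j\Lambda(x_{B_l,i}),\qquad b:=\sum_{l=0}^j|B_l|-1.\tag{3.3}$$
Here $j\ge0$, $m\in B_0\subseteq[m]$, the sets $B_1,\dots,B_j$ are nonempty subsets of $[q]$, and each $a\in[q]$ lies in an odd number of the $B_l$. In particular, $b=q$ or $b\ge q+2$.

With $\eta_0=1/(4m)$, dropping the parity condition gives
$$\sum_{(B_0,\dots,B_j)}\eta_0^{\,b}\le\frac{(1+\eta_0)^q}{2-(1+\eta_0)^q}\le2.\tag{3.4}$$
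There are three kinds of terms in (3.3).

- The term with $j=0$ is $\Lambda(F)$.
- If $j\ge1$ and $b=q$, the sets $B_l$ partition $[m]$. Apply $\Lambda$ to the blocks in $B_0$, holding the other variables fixed in the cube. This gives a form in the remaining blocks, of norm at most $G_{|B_0|}(r)\|F\|$. Continuing with $B_1,\dots,B_j$ bounds the inner sum in (3.3) by $G^*(r)\|F\|$. By (3.4) there are at most $2(4m)^q$ such terms.
- Suppose that $b\ge q+2$. Let $\Lambda^B$ be the functional that sets the blocks outside $B$ equal to one and then applies $\Lambda$. The inner sum equals $(\Lambda^{B_0}\odot\dots\odot\Lambda^{B_j})(F)$. By Lemma 1.3(iii) and (iv), its modulus is at most $G_m(r)\|F\|$. By (3.4), the weights $\eta^{b-q}$ of these terms sum to at most $2\eta^2\eta_0^{-q-2}$.

Adding these estimates proves the lemma. $\square$

The last term in Lemma 3.2 involves the unknown $G_m$ itself, but with a coefficient that we can make small. This is enough for an induction.

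**Proposition 3.3.** *For $r\ge m\ge1$, we have $G_m(r)\le(8m)^{m^2-1}\max\{1,n/r\}^{(m-1)/2}$.*

**Proof.** We use induction on $m$ and, for fixed $m\ge2$, on $r$. Put $M=8m$, $\beta=\max\{1,n/r\}^{1/2}$ and $Z=M^{m^2-1}\beta^q$. If $r<2m$, then $G_m(r)\le(2n)^{q/2}\le(4m)^{q/2}\beta^q\le Z$.

Let $r\ge2m$, and choose
$$s=\lceil r/(2m)\rceil,\qquad r'=\lceil r/2\rceil,\qquad\eta^2=M^{-m-1}.$$
Then $q(s-1)\le r/2$ and $qs+1\le r$. So Lemma 3.1 applies, and $\Lambda'$ restricts to an $r'$-functional, with $m\le r'<r$. Applying Lemma 3.2 to $\Lambda'$ and taking expectations gives
$$G_m(r)\le M^{(m+2)q/2}\beta^q+2(4m)^qG^*(r')+2^{-m}G_m(r').$$

Since $(m+2)q/2\le m^2-2$, the first term is at most $Z/M$. Passing from $r$ to $r'$ multiplies $\beta$ by at most $\sqrt2$, and $\sum_l(m_l^2-1)\le m^2-2m$ for the sums in the definition of $G^*$. By induction, the second term is therefore at most
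$$2(4m)^qM^{m^2-2m}(\sqrt2\beta)^q\le2M^{-m}Z,$$
and the third is at most $2^{-m+q/2}Z\le Z/2$. As $M\ge16$, the total is less than $Z$. $\square$

### 3.2. The general case

**Proof of Theorem 1.2(i).** Put $R=R(p)$ and $\bar p=p-(p_{\max}+p_{\min})/2$, so that $\|\bar p\|=R/2$. For $1\le l\le m$, let $p^{[l]}$ be the homogeneous part of $p$ of degree $l$. Applying Markov's inequality $l$ times to $t\mapsto\bar p(tx)$ gives $\|p^{[l]}\|\le m^{2l}R/(2\,l!)$.

Let $F^{[l]}$ be the symmetric $l$-linear form with $F^{[l]}(x,\dots,x)=p^{[l]}(x)$. The polarization formula and the inequality $l^l\le(l!)^2$ give
$$\|F^{[l]}\|\le\frac{l^l}{l!}\|p^{[l]}\|\le m^{2l}R/2.$$

Let $\Lambda$ be an $r$-functional. By Lemma 1.3(iii), applied to the substitution $x_{a,i}\mapsto x_i$, we have $|\Lambda(p^{[l]})|\le G_l(r)\|F^{[l]}\|$. Proposition 3.3 now yields
$$\Lambda(p)\ge p(0)-m^{2m}(8m)^{m^2-1}\max\{1,n/r\}^{(m-1)/2}R.$$
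Since $p(0)\ge p_{\min}$ and $m^{2m}\le3^{m^2}$, the claim follows from (1.3). $\square$

### 3.3. Large orders

Here we invert a positive operator, as in the kernel method of [8, 15]. We use the classical de la Vallée Poussin kernel, and estimate it without any loss in the dimension.

For a polynomial $f$, write $\tilde f(\theta)=f(\cos\theta_1,\dots,\cos\theta_n)$. Let $\varphi_1,\dots,\varphi_n$ be independent, with density $\rho(u)$ proportional to $\cos^{2d}(u/2)$ on $[-\pi,\pi]$. Define $V_df$ by
$$\widetilde{V_df}(\theta)=\mathbb E\tilde f(\theta+\varphi).$$
As $\rho$ is even, $V_d$ multiplies each product of Chebyshev polynomials $\prod_iT_{k_i}(x_i)$ by a scalar. So it preserves $\mathbb R[x]_m$, and $V_d1=1$.

**Lemma 3.4.** *Let $f\in\mathbb R[x]_m$ and $d\ge m$.*

(i) *If $f\ge0$ on $Q$, then $V_df$ has nonnegative Bernstein coefficients in degree $d$.*

(ii) *We have $\|V_df-f\|\le(m^2/d)\|f\|$.*

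**Proof.** (i) Extend $\rho$ periodically. Then
$$\widetilde{V_df}(\theta)=\int_{[0,\pi]^n}\tilde f(\psi)\prod_i\big(\rho(\psi_i-\theta_i)+\rho(\psi_i+\theta_i)\big)\,d\psi.$$
With $x=\cos\theta_i$ and $y=\cos\psi_i$, the $i$th factor is a positive multiple of
$$\sum_{k=0}^d\binom{2d}{2k}\big((1+x)(1+y)\big)^{d-k}\big((1-x)(1-y)\big)^k.$$
As a polynomial in $x$, this has nonnegative Bernstein coefficients.

(ii) The frequencies of $\tilde f$ and of its derivatives have $\ell_1$-norm at most $m$. Applying Bernstein's inequality twice gives $|u^T\nabla^2\tilde f(\theta)v|\le m^2\|f\|$ for $u,v\in\{\pm1\}^n$. Take $v_i=\pm u_i$ according to the sign of $\partial_i^2\tilde f(\theta)$, and average over $u$. This gives
$$\sum_i|\partial_i^2\tilde f(\theta)|\le m^2\|f\|.\tag{3.5}$$

Let $\tau(u)=\rho(u)^{-1}\int_{|u|}^\pi v\rho(v)\,dv$ be the Stein kernel of $\rho$. Integration by parts gives $\mathbb E\varphi_ig(\varphi_i)=\mathbb E\tau(\varphi_i)g'(\varphi_i)$ for smooth $g$. For $0\le v<\pi$ we have
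$$v\rho(v)\le2\tan(v/2)\rho(v)=-\tfrac2d\rho'(v),$$
so $0\le\tau\le2/d$. By (3.5), for $0\le t\le1$,
$$\Big|\frac{d}{dt}\mathbb E\tilde f(\theta+t\varphi)\Big|=t\,\Big|\mathbb E\sum_i\tau(\varphi_i)\,\partial_i^2\tilde f(\theta+t\varphi)\Big|\le\frac{2tm^2}d\|f\|.$$
Integrating over $t$ proves (ii). $\square$

**Proof of Theorem 1.2(ii) and (iii).** Let $d>m^2$, and let $R$ and $\bar p$ be as in Section 3.2. By Lemma 3.4(ii), $V_d$ is invertible on $\mathbb R[x]_m$, and $\bar p=V_df$ for some $f$ with
$$\|f\|\le\frac{dR}{2(d-m^2)}.$$
By Lemma 3.4(i), $\bar p+\|f\|=V_d(f+\|f\|)$ has nonnegative Bernstein coefficients. Hence
$$p^{(d)}_{\rm Ber}\ge p_{\min}+\frac R2-\frac{dR}{2(d-m^2)}=p_{\min}-\frac{m^2R}{2(d-m^2)}.$$
If $r\ge3m^2n$, take $d=\lfloor r/n\rfloor$, for which $d-m^2\ge r/(2n)$. This proves (ii).

For nonconstant $p$, the value of $d$ in (iii) exceeds $m^2$ and makes this lower bound nonnegative, so $p\in H_{dn}$. For constant $p$ there is nothing to prove. $\square$

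## 4. Lower bounds

Both constructions use a matrix that behaves like a covariance matrix on small sets of variables without being positive semidefinite. Locally defined Gaussian vectors were used for Sherali–Adams lower bounds in [5].

**Proposition 4.1.** *For $r\ge m\ge2$, we have $\varepsilon_m(n,r)\ge c\min\{1,m^2n/r\}$, with an absolute constant $c>0$.*

**Proof.** By Kashin's theorem [13], there is an absolute constant $\kappa\in(0,1]$ such that every $\mathbb R^n$ has a subspace of dimension at least $n/2$ on which $\|v\|_1\ge\kappa\sqrt n\|v\|_2$. Let $P$ be the orthogonal projection onto this subspace. For any $v$,
$$\kappa\sqrt n\|Pv\|_2\le\|Pv\|_1\le\|v\|_1+\sqrt n\|v-Pv\|_2.$$
Squaring shows that $S:=(I-P)-\frac{\kappa^2}2P$ satisfies $v^TSv\ge-\|v\|_1^2/n$. Also $\|S\|_{\rm op}\le1$.

Let $k$ be the largest odd integer with $2k\le m$, so that $k\ge m/5$. Put
$$\delta=\min\{k^2n/r,\ \kappa^2/(24e)\},\qquad\Sigma=\delta S/k^2.$$
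Then $v^T\Sigma v\ge-\|v\|_1^2/r$ for all $v$.

Define a linear map $\mathcal G$ on trigonometric polynomials in $y\in\mathbb R^n$ by $\mathcal G(e^{\mathrm i\omega^Ty})=e^{-\omega^T\Sigma\omega/2}$, and set
$$\Lambda(g)=\mathcal G\big(g(e^{-1/2}\sin y_1,\dots,e^{-1/2}\sin y_n)\big).$$
We check that $\Lambda$ is an $r$-functional. Take indices $i_1,\dots,i_t$ with $t\le r$. The matrix $I+(\Sigma_{i_ai_b})_{a,b}$ is positive semidefinite, since its quadratic form at $z\in\mathbb R^t$ is at least $\|z\|_2^2-\|z\|_1^2/r\ge0$. Let $\gamma$ be a centered Gaussian vector with this covariance. Expanding sines into exponentials gives $\Lambda(\prod_{a\in B}x_{i_a})=\mathbb E\prod_{a\in B}\sin\gamma_a$ for all $B\subseteq[t]$. Hence
$$\Lambda\Big(\prod_a(1+\sigma_ax_{i_a})\Big)=\mathbb E\prod_a(1+\sigma_a\sin\gamma_a)\ge0.$$

Now consider
$$p=\frac1n\sum_{i,j}P_{ij}T_k(x_i)T_k(x_j).$$
It is nonconstant and has degree at most $m$. Moreover $0\le p\le1$ on $Q$, and $p(0)=0$.

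The trigonometric polynomial $f(u)=T_k(e^{-1/2}\sin u)$ is odd and satisfies $f'(0)^2=k^2/e$. By Bernstein's inequality, $|f^{(l)}(0)|\le k^l$ for all $l$. Expanding the exponential in the definition of $\mathcal G$ gives, for all $i$ and $j$, equal or not,
$$\Lambda\big(T_k(x_i)T_k(x_j)\big)=\sum_{a,b,l\ge0}\frac{(\Sigma_{ii}/2)^a\,\Sigma_{ij}^b\,(\Sigma_{jj}/2)^l}{a!\,b!\,l!}\,f^{(2a+b)}(0)\,f^{(b+2l)}(0).$$
Only odd $b$ contribute. The term $(a,b,l)=(0,1,0)$ equals $\delta S_{ij}/e$, and the others have total modulus at most $(e^\delta\sinh\delta-\delta)|S_{ij}|\le3\delta^2|S_{ij}|$. Therefore
$$\Lambda(p)\le\frac\delta{en}\langle P,S\rangle+\frac{3\delta^2}n\|P\|_F\|S\|_F\le-\frac{\kappa^2\delta}{4e}+3\delta^2\le-\frac{\kappa^2\delta}{8e}.$$
By (1.3), $\varepsilon_m(n,r)\ge\kappa^2\delta/(8e)$. $\square$

The second example is a chain of matrices, modeled on the Forrelation forms of Aaronson and Ambainis [1]. Multiplying Gaussian signs along such a chain is a device taken from Tal [22].

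**Proposition 4.2.** *For $2\le m\le r\le n$ and $\ell=\min\{r,\log(en/r)\}$,*
$$1+2\varepsilon_m(n,r)\ge\Big(\frac n{2^{15}mr\ell}\Big)^{(m-1)/2}.$$

**Proof.** Put $N=\lfloor n/m\rfloor\ge n/(2m)$. If $r>N$, the right side is at most one, so assume $r\le N$.

Let $A$ be a uniformly random $N\times N$ sign matrix. For $s\in\{r,N\}$, put $L_s=\log(eN/s)\ge1$. Take a $\frac14$-net of at most $9^s$ points in the unit sphere of $\mathbb R^s$. The operator norm of an $s\times s$ matrix $B$ is at most twice the maximum of $x^TBy$ over $x,y$ in the net. By Hoeffding's inequality, the probability that some $s\times s$ submatrix of $A$ has norm greater than $8\sqrt{sL_s}$ is at most
$$\binom Ns^281^se^{-8sL_s}<\frac12.$$
An $r\times r$ sign matrix also has norm at most $r$. We can therefore fix $A$ so that $\|A\|_{\rm op}\le8\sqrt N$ and every $r\times r$ submatrix has norm at most $1/\lambda$, where $\lambda:=1/(8\sqrt{r\ell})$.

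Group $mN$ of the variables into blocks $x_a=(x_{a,i})_{i\in[N]}$, for $a\in[m]$. For $a<m$, index the matrix
$$\begin{pmatrix}I&\lambda A\\\lambda A^T&I\end{pmatrix}$$
by blocks $a$ and $a+1$. Its principal submatrices of order at most $r$ are positive semidefinite. To any set of at most $r$ variables in these two blocks, assign the signs of a centered Gaussian vector with the corresponding covariance. Set the variables outside the two blocks equal to one.

These laws have consistent marginals. So taking expectations, monomial by monomial, defines an $r$-functional $\Lambda_a$. The arcsine formula gives
$$\Lambda_a(x_{a,i}x_{a+1,j})=\gamma A_{ij},\qquad\gamma=\tfrac2\pi\arcsin\lambda\ge\lambda/2.$$

Let $\Lambda=\Lambda_1\odot\dots\odot\Lambda_{m-1}$ and
$$F=\sum_{i\in[N]^m}A_{i_1i_2}\cdots A_{i_{m-1}i_m}\,x_{1,i_1}\cdots x_{m,i_m}=x_1^TA\operatorname{diag}(x_2)A\cdots\operatorname{diag}(x_{m-1})Ax_m.$$
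The first expression gives $\Lambda(F)=N^m\gamma^{m-1}$, and the second gives $\|F\|\le N(8\sqrt N)^{m-1}$. The polynomial $-F$ has minimum $-\|F\|$ and range $2\|F\|$. By (1.3),
$$1+2\varepsilon_m(n,r)\ge\frac{\Lambda(F)}{\|F\|}\ge\Big(\frac{\gamma\sqrt N}8\Big)^{m-1}\ge\Big(\frac N{2^{14}r\ell}\Big)^{(m-1)/2}.\qquad\square$$

**Proof of Theorem 1.2(iv).** The first assertion is Proposition 4.1. For $r\le n$ it gives $1+2\varepsilon_m(n,r)\le(2+1/c)\,\varepsilon_m(n,r)$, so the second assertion follows from Proposition 4.2. $\square$

## 5. Concluding remarks

The polynomial in Proposition 4.2 is multilinear. So the results for $r\le n$ also describe the Sherali–Adams relaxation with local distributions on $r$ Boolean variables. For fixed degree $m$, it approximates the range of every multilinear polynomial within a factor $O((n/r)^{(m-1)/2})$, and the exponent cannot be lowered.

For fixed $m$, Theorem 1.2 determines $\varepsilon_m(n,r)$ up to constant factors when $r$ is bounded and when $r=\Omega(n)$. Theorem 2.1 does the same for $m=2$ and $n^\epsilon\le r\le n$. In the remaining cases a gap of at most $\ell^{(m-1)/2}$ is left, and we do not know the correct power of the logarithm. We have not tried to optimize the constant $(24m)^{m^2}$.

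All our upper bounds also hold for $p^{(r)}_{\rm sch}$, but the lower bounds do not, as the results of [3, 12] show. We have not considered the error of minimizing over a regular grid, which is also estimated in [6, Theorem 1.4].

## References

[1] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 47, 2018.

[2] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *Proc. FOCS*, 2011.

[3] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[4] H. F. Bohnenblust and E. Hille. On the absolute convergence of Dirichlet series. *Ann. of Math.*, 32:600–622, 1931.

[5] M. Charikar, K. Makarychev, and Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *Proc. STOC*, 2009.

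[6] E. de Klerk and M. Laurent. Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube. *SIAM J. Optim.*, 20(6):3104–3120, 2010.

[7] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68, 2022.

[8] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere, and applications in quantum information theory. *Math. Program.*, 190, 2021.

[9] M. Ghosh. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836, 2026.

[10] D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific J. Math.*, 132:35–62, 1988.

[11] S. B. Hopkins, T. Schramm, and L. Trevisan. Subexponential LPs approximate Max-Cut. arXiv:1911.10304.

[12] J.-T. Hsieh, P. K. Kothari, L. Pesenti, and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393.

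[13] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[14] P. K. Kothari and A. D. Lin. An approximate Cauchy–Schwarz inequality and improved bounds for Sherali–Adams refutation of semirandom CSPs. arXiv:2608.18048, 2026.

[15] M. Laurent and L. Slot. An effective version of Schmüdgen's Positivstellensatz for the hypercube. *Optim. Lett.*, 17:515–530, 2023.

[16] R. O'Donnell and T. Schramm. Sherali–Adams strikes back. arXiv:1812.09967.

[17] M.-J. Park and S.-P. Hong. Handelman rank of zero-diagonal quadratic programs over a hypercube and its applications. *J. Global Optim.*, 56, 2013.

[18] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49:237–323, 2012.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*, 2012.

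[20] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets. *Math. Ann.*, 289:203–206, 1991.

[21] S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.

[22] A. Tal. Towards optimal separations between quantum and randomized query complexities. *Proc. FOCS*, 2020.

[23] Y. Yoshida and Y. Zhou. Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems. *Proc. ITCS*, 2014.
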